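# Universal Multidimensional Stochastic Approximation with Preassigned Coefficients

Claude

*Autonomous unpublished manuscript*

**1. Summary.** We study linear stochastic approximation recursions whose coefficients are fixed before the first observation. The errors have bounded variance.

Let the regression functions be bounded, nonconstant and Hölder continuous, and allow observations at preassigned, possibly large, displacements from the current approximation. Then every parameter which some sequential procedure estimates consistently under normal errors is the a.s. (almost sure) limit of such a recursion. In particular, one recursion converges a.s. to a solution of every solvable system of $k$ equations of this kind in $k$ unknowns, and another to a global maximum whenever one exists.

Without displacements, the Robbins–Monro recursion, run separately in each coordinate with suitable independent random gains of both signs, converges a.s. to a solution from every starting point, at a rate arbitrarily close to $n^{-1/2}$. For this result the system is assumed Lipschitz, with each equation decreasing in its own unknown and with nondegenerate linear parts at the roots and at infinity. Neither result requires a Lyapunov function.

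**2. Introduction.** Let $E_k$ be Euclidean space with orthonormal basis $u_1,\dots,u_k$. At each $x\in E_k$ one may observe a random vector $Y_x$ with unknown mean $M(x)$. We assume throughout that
$$E\|Y_x-M(x)\|^2\le\sigma^2<\infty ,$$
where $\sigma$ is unknown. Given the past and all coefficients of the procedure, an observation at $x$ has the distribution of $Y_x$.

Blum [1] carried the methods of Robbins and Monro [2] and of Kiefer and Wolfowitz [3] into several dimensions. He asked for approximations converging a.s. in two problems.

(A) $M$ has values in $E_k$, and a solution of $M(x)=0$ is sought.

(B) $M$ is real-valued, and a point of maximum is sought.

His recursions are linear in the observations and have preassigned coefficients. His theorems require a Lyapunov function in (A) and a single critical point in (B). With positive scalar gains some such restriction is needed. The process follows the equation $\dot x=M(x)$ (Ljung [4]), and under nondegenerate errors it avoids linearly unstable roots (Pemantle [5]).

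Several ways around this restriction are known. Ruppert [6] multiplies the observation by a matrix estimated from the data. Annealing [7] finds the global maximum of a smooth function, in probability. In games, where each coordinate may use only its own equation, Hart and Mas-Colell [8] show that no autonomous dynamics of this type always converges, while Germano and Lugosi [9] obtain convergence by testing and random search. The closest work is that of Shugart and Altschuler [10]. They show that preassigned gains of both signs make the error-free recursion converge when $M$ comes from a convex–concave saddle function. Time-varying gains have also long been used to stabilize known linear systems in decentralized control [11].

We show that the restriction comes from the choice of coefficients, and that the linear form can be kept. Consider
$$X_{n+1}=X_n+A_nY_n+D_n(X_n+c_n),\qquad Y_n\text{ observed at }X_n+c_n,\tag{2.1}$$
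where $X_1$ is a given vector, $A_n$ and $D_n$ are matrices, $D_n$ is diagonal, and $c_n\in E_k$. The recursion remembers nothing but $X_n$.

Theorem 1 determines exactly what (2.1) can estimate when $M$ is bounded, nonconstant and Hölder continuous. Theorem 2 solves (A) and (B) for all such $M$ which have a solution, without monotonicity, differentiability or isolated solutions. Theorem 3 treats $c_n=0$, $D_n=0$ and diagonal $A_n$, under conditions A of Section 6.

These are existence theorems, and the coefficients are not proposed for practical use. Theorems 1 and 2 give no rate, and their observation points need not converge. Theorem 3 gives no bound on the time at which its rate sets in.

Several ideas are borrowed. Lie brackets are used in extremum seeking [12], and together with polynomial approximation they are used to steer many systems by one control [13], [14]. Extracting monomials by dilation is familiar from neural networks [15]. The link between consistent estimation and limits of continuous functionals goes back to Le Cam and Schwartz [16]. The extremal choice in Lemma 4 is adapted from Yongacoglu, Arslan, Pavel and Yüksel [17]. Alternating random search with capture is the principle of [9].

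**3. Steering the recursion.** Let $\mathcal H$ be the class of bounded nonconstant maps $M:E_k\to E_k$ such that, for some $K,\delta>0$,
$$\|M(x)-M(y)\|\le K\|x-y\|^\delta\qquad\text{whenever }\|x-y\|\le1 .\tag{3.1}$$
We give $\mathcal H$ the topology of uniform convergence on bounded sets. Draw an arrow $i\to j$ if $M_i$ depends on $x_j$. Call $M$ *irreducible* if for all $i,j$ a chain of one or more arrows leads from $i$ to $j$.

We treat two cases together. In the *general case* $A_n$ is arbitrary and every pair of indices $(i,l)$ is called admissible. In the *diagonal case* $M$ is irreducible, $A_n$ is diagonal, and only the pairs $(i,i)$ are admissible.

Say that $i\to j$ is visible at level $\ell$ if $|M_i(x)-M_i(y)|\ge1/\ell$ for some $x,y$ of norm at most $\ell$ which differ only in coordinate $j$. Let $\Omega_\ell$ consist of the $M$ such that

- $\sup\|M\|\le\ell$, and (3.1) holds with $K=\ell$, $\delta=1/\ell$;
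- in the general case, some arrow is visible at level $\ell$;
- in the diagonal case, the arrows visible at level $\ell$ suffice for irreducibility.

By the Arzelà–Ascoli theorem $\Omega_\ell$ is compact. Each $M$ under consideration lies in $\Omega_\ell$ for all large $\ell$. In this section we fix $\Omega=\Omega_\ell$.

Let $G$ be the convolution of $M$ with the standard normal density. It extends to an entire function with $|G_i(z)|\le\ell\exp(\frac12\|\operatorname{Im}z\|^2)$. Each of its derivatives is bounded on $E_k$, uniformly in $M$, and is jointly continuous in $(M,x)$. Since the Hermite polynomials are complete, $G_i$ determines $M_i$. Applying this to differences of translates, we see that $M_i$ depends on $x_j$ if and only if $\partial_jG_i\not\equiv0$.

The *basic fields* are the following vector fields in $x$, with $M\in\Omega$ as a parameter:
$$G_l(x+c)\,u_i\quad(c\in E_k,\ (i,l)\text{ admissible}),\qquad\quad (x_i+c)\,u_i\quad(c\text{ real}).\tag{3.2}$$
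Let $\mathcal L_0$ be the real Lie algebra which they generate. Thus the coefficients of linear combinations do not depend on $M$. Let $\mathcal L$ be its closure under convergence of every $x$-derivative, uniformly for $M\in\Omega$ and bounded $x$. Then $\mathcal L$ is also a Lie algebra, and it contains $u_i$ and $x_iu_i$.

**Lemma 1.** *For every continuous $\theta:\Omega\to E_k$, the field $\theta(M)-x$ belongs to $\mathcal L$.*

Proof. Let $\mathcal L_i$ be the space of functions $f(M,x)$ with $fu_i\in\mathcal L$. Let $\Phi_i$ be the subspace of those which do not depend on $x$. It is a closed subspace of $C(\Omega)$ containing the constants, and we must show that $\Phi_i=C(\Omega)$.

We have
$$[x_ju_j,\,fu_i]=(x_j\partial_jf-\delta_{ij}f)\,u_i ,$$
so each operator $x_j\partial_j$ preserves $\mathcal L_i$. Fix an admissible pair $(i,l)$ and expand
$$G_l\big(c+(e^{t_1}x_1,\dots,e^{t_k}x_k)\big)$$
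in powers of $t$. The coefficients come from $G_l(c+x)$ by repeated application of these operators. Since $G_l$ is entire with bounds uniform in $M$, the series converges in the topology of $\mathcal L$. Its sum therefore lies in $\mathcal L_i$ for all real $t$.

Letting all components of $t$ except $t_j$ tend to $-\infty$, we obtain $G_l(c+sx_ju_j)\in\mathcal L_i$ for $s>0$, and hence for $s\ge0$. Differentiation at $s=0$ gives
$$x_j^m\,\partial_j^mG_l(c)\in\mathcal L_i,\qquad m=0,1,\dots.\tag{3.3}$$
In particular $G_l(c)\in\Phi_i$.

Let $\phi\in\Phi_j$ and $m\ge1$. Since $[\phi u_j,fu_i]=\phi\,(\partial_jf)\,u_i$, taking $m$ brackets in (3.3) shows that $\phi^m\partial_j^mG_l(c)\in\Phi_i$ for every $c$. We can lower the order of the derivative. Put $F(t)=G_l(c+tu_j)$. For $r\ge2$,
$$F^{(r-1)}(0)=-\int_0^T\Big(1-\frac tT\Big)F^{(r)}(t)\,dt+\frac{F^{(r-2)}(T)-F^{(r-2)}(0)}{T}.$$
The last term tends to zero uniformly on $\Omega$ as $T\to\infty$. Multiplying by $\phi^m$ and taking $r=m,\dots,2$ in turn, we find $\phi^m\partial_jG_l(c)\in\Phi_i$ for every $c$.

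Let $\mathcal A_j$ be the closed algebra generated by $\Phi_j$. By polarization, the powers $\phi^m$ span a dense subspace of it. Hence
$$\psi\,\partial_jG_l(c)\in\Phi_i\qquad\text{for all }\psi\in\mathcal A_j,\ c\in E_k.\tag{3.4}$$

Each $\mathcal A_i$ separates the points of $\Omega$. In the general case this holds because $\Phi_i$ contains every $G_l(c)$. In the diagonal case, suppose that $\mathcal A_i$ does not separate $M$ from $M'$. Then $G_i=G_i'$, and so $M_i=M_i'$. If $i\to j$, some $\partial_jG_i(c)$ has the same nonzero value at $M$ and $M'$. By (3.4), $\mathcal A_j$ does not separate them either. Irreducibility now gives $M=M'$.

By the Stone–Weierstrass theorem, $\mathcal A_j=C(\Omega)$ for every $j$. Thus $\Phi_i$ contains the ideal generated by the functions $\partial_jG_l(c)$ with $(i,l)$ admissible. These functions have no common zero on the compact set $\Omega$, so the ideal is all of $C(\Omega)$. ∎

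**Lemma 2.** *Let $\theta:\Omega\to E_k$ be continuous, and let $R>0$ and $0<\epsilon<1$. There is a finite block of nonrandom coefficients for (2.1) with the following property. If $M\in\Omega$, $\sigma^2\le\ell$, and the block starts at $x$ with $\|x\|\le R$, then with probability at least $1-\epsilon$*

(i) *every iterate $X$ satisfies $\|X-\theta(M)\|\le\|x-\theta(M)\|+\epsilon$;*

(ii) *the last iterate satisfies $\|X-\theta(M)\|\le\epsilon$.*

*In the diagonal case the matrices $A_n$ of the block are diagonal.*

Proof. We first obtain these inequalities with flows of basic fields. Put $\eta=\epsilon/4$, and let $Q$ be the ball about the origin of radius $R+2\max\|\theta\|+1$. By Lemma 1, some $V\in\mathcal L_0$ is within $\eta$ of $\theta(M)-x$ on $\Omega\times Q$.

We use the classical commutator formula [18]. If $W$ is an iterated bracket of $d$ smooth fields, the corresponding iterated commutator of their time-$t$ flows sends $x$ to $x+t^dW(x)+O(t^{d+1})$. By Taylor's theorem the remainder depends only on local bounds for finitely many derivatives of the fields. It is therefore uniform on $\Omega\times Q$.

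Write $V$ as a finite sum of terms $\lambda W$, with $W$ an iterated bracket of basic fields or their negatives and $\lambda>0$. Apply the formula to each term with $t=(\lambda s)^{1/d}$, and compose. We obtain a composition $\Psi_s$ of basic flows, with signed durations independent of $M$, such that uniformly
$$\Psi_s(x)=x+sV(M,x)+o(s).$$
Fix $s<1$ so small that, on $\Omega\times Q$, the path leading to $\Psi_s(x)$ stays within $\eta$ of $x$ and
$$\|\Psi_s(x)-\theta(M)\|\le(1-s)\|x-\theta(M)\|+2\eta s .$$
If $\|x\|\le R$, induction shows that the iterates stay in $Q$ and that
$$\|\Psi_s^q(x)-\theta(M)\|\le(1-s)^q\|x-\theta(M)\|+2\eta .$$
For a fixed large $q$, the whole path satisfies (i) and (ii) with $3\eta$ in place of $\epsilon$.

It remains to follow this path to within $\eta$ by (2.1). The path has finitely many pieces, and their fields are Lipschitz uniformly on $\Omega$. So it suffices to follow one basic flow for a fixed signed time $t$, with arbitrarily small error and failure probability, uniformly over $\Omega$ and bounded sets of starting points.

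For $(x_i+c)u_i$, take $N$ steps with $A_n=0$, $c_n=cu_i$, and the single nonzero entry $t/N$ in position $(i,i)$ of $D_n$. This is Euler's method.

For $G_l(x+c)u_i$, let $\zeta>0$. By boundedness and (3.1), there are points $c^1,\dots,c^J$ and probabilities $p_1,\dots,p_J$ such that
$$\Big|G_l(x+c)-\sum_jp_jM_l(x+c^j)\Big|\le\zeta\qquad\text{for all }x\in E_k,\ M\in\Omega .$$
Run $N$ cycles of $J$ steps with $D_n=0$. At step $j$ of a cycle use $c_n=c^j$, and let $A_n$ have the single nonzero entry $tp_j/N$ in position $(i,l)$.

The accumulated errors of observation form a martingale of variance at most $\ell t^2/N$. By Kolmogorov's inequality its maximum modulus tends to zero in probability, uniformly. The same is then true of the largest movement within a cycle. By (3.1), the values at the ends of the cycles satisfy the summed Euler equations of the field with maximal error $|t|\zeta+o_P(1)$. Gronwall's inequality completes the proof if we choose first $\zeta$ small and then $N$ large. ∎

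**4. The limits of linear recursions.** By a *sequential procedure* we mean any measurable rule, possibly randomized, which chooses each observation point from the past and forms an estimate $T_n$ from the first $n$ observations.

**Theorem 1.** *Let $\mathcal C\subset\mathcal H$, and let $\theta$ be any map from $\mathcal C$ to $E_k$. The following are equivalent.*

(i) *Some sequential procedure has $T_n\to\theta(M)$ in probability for every $M\in\mathcal C$, when the errors are independent standard normal vectors.*

(ii) *There are continuous maps $\theta_\ell:\mathcal H\to E_k$ with $\theta_\ell(M)\to\theta(M)$ for every $M\in\mathcal C$.*

(iii) *There are nonrandom $A_n,D_n,c_n$ such that (2.1) converges a.s. to $\theta(M)$ for every $M\in\mathcal C$, every $X_1$, and all error distributions of bounded variance.*

*If every member of $\mathcal C$ is irreducible, the $A_n$ in* (iii) *may be taken diagonal.*

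Proof. Clearly (iii) implies (i).

Assume (i). Given the randomization, the joint density of the first $n$ observations is a product of normal densities evaluated at $y_j-M(x_j)$, where $x_j$ is a function of $y_1,\dots,y_{j-1}$. It converges pointwise when $M$ converges. By Scheffé's theorem the law of $T_n$ is continuous in $M$ in total variation. Hence (ii) holds with
$$\theta_\ell(M)=\tan E_M\{\arctan T_\ell\},$$
the functions being applied coordinatewise.

Assume (ii). We construct the coefficients in successive blocks. Let $W_\ell$ be the iterate at the end of block $\ell$, with $W_0=X_1$. Once the first $\ell-1$ blocks are fixed, $E\|W_{\ell-1}\|^2$ is bounded over all problems in which $\|X_1\|$, $\sup\|M\|$ and $\sigma^2$ are at most $\ell$. Choose $R_\ell$ so that $P\{\|W_{\ell-1}\|>R_\ell\}\le2^{-\ell}$ for these problems. Take block $\ell$ from Lemma 2, applied to $\Omega_\ell$, $\theta_\ell$, $R_\ell$ and $\epsilon=2^{-\ell}$. If $\Omega_\ell$ is empty, take one step with zero coefficients.

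A fixed problem meets all these bounds, and has $M\in\Omega_\ell$, for large $\ell$. By the Borel–Cantelli lemma, a.s. for all large $\ell$,
$$\|W_\ell-\theta_\ell(M)\|\le2^{-\ell},$$
and throughout block $\ell$
$$\|X_n-\theta_\ell(M)\|\le\|W_{\ell-1}-\theta_\ell(M)\|+2^{-\ell}.$$
The first inequality gives $W_\ell\to\theta(M)$. The second then gives $X_n\to\theta(M)$. ∎

We now apply this to the two problems. In (B) we identify a real observation $Y$ with the vector $(Y,\dots,Y)$.

**Theorem 2.** *For each $k$ there are two sets of nonrandom coefficients for (2.1) with the following properties, valid for every $X_1$ and all error distributions of bounded variance.*

(A) *With the first set, $X_n$ converges a.s. to a zero of $M$ for every $M\in\mathcal H$ which has a zero.*

(B) *With the second set, $X_n$ converges a.s. to a point of global maximum of every bounded nonconstant real $M$ which satisfies (3.1) for some $K,\delta>0$ and attains its supremum.*

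*If only irreducible $M$ are considered, the $A_n$ may be taken diagonal.*

Proof. We select one solution by nested cubes and verify (ii) of Theorem 1. Enumerate the closed unit cubes of the integer lattice, and order the $2^k$ closed children of every dyadic cube. Let $Q_0(M)$ be the first unit cube containing a solution. Let $Q_{p+1}(M)$ be the first child of $Q_p(M)$ containing a solution. The solution set is closed, so these cubes shrink to a solution $\theta(M)$.

For a cube $Q$ put
$$d_\ell(Q)=\min_Q\|M\|\quad\text{in (A)},\qquad d_\ell(Q)=\Big(\max_{\|x\|\le\ell}M_1-\max_QM_1\Big)^+\quad\text{in (B)},$$
and let $\chi_\ell(Q)=(1-\ell\,d_\ell(Q))^+$. This is continuous in $M$. It equals $1$ if $Q$ contains a solution. Otherwise it equals $0$ for all large $\ell$.

Consider the following auxiliary experiment. Inspect the first $\ell$ unit cubes in order, accepting $Q$ with probability $\chi_\ell(Q)$, and stop at the first acceptance. Take the last cube if none is accepted. Repeat among the children of the chosen cube, for $\ell$ generations. Let $\theta_\ell(M)$ be the expected center of the final cube.

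This is a polynomial in finitely many $\chi_\ell(Q)$, so it is continuous in $M$. For fixed $M$ and $p$ and all large $\ell$, the experiment chooses $Q_0(M),\dots,Q_p(M)$ with certainty, and then $\theta_\ell(M)\in Q_p(M)$. Thus $\theta_\ell(M)\to\theta(M)$. ∎

Unbounded displacements cannot be avoided in (B). If the $c_n$ were bounded, then with positive probability all iterates and observation points would stay in a fixed ball. The same event would occur for a function which agrees with $M$ on that ball and has a higher maximum outside it.

**5. Two lemmas on diagonal gains.** We turn to problem (A) without displacements. A *word* is a finite sequence $w=(P_1,\dots,P_q)$ of real diagonal matrices. Write $|w|=\sum\|P_p\|$, and for a square matrix $B$ put
$$w(B)=e^{P_qB}\cdots e^{P_1B}.$$
For Lipschitz $M$, let $\varphi_w$ be the result of following $\dot x=P_pM(x)$ for unit time, for $p=1,\dots,q$ in succession.

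**Lemma 3.** *Let $\mathcal K$ be a compact set of nonsingular $k\times k$ matrices with negative diagonal entries. There is a word $w$ with $\|w(B)\|\le\frac14$ for all $B\in\mathcal K$.*

Proof. We work in the Banach algebra of continuous matrix functions of $B\in\mathcal K$. Let $\mathfrak g$ consist of those $F$ for which $e^{tF}$ is, for every real $t$, a uniform limit of functions $w(B)$. By the Trotter product and commutator formulas, $\mathfrak g$ is a closed real Lie algebra. It contains $e_{jj}B$, where the $e_{ij}$ are the matrix units.

Let $\Lambda$ be the diagonal part of $B$. It suffices to prove that $\Lambda\in\mathfrak g$, since $e^{t\Lambda}\to0$ uniformly as $t\to\infty$. Put
$$C=\Lambda^{-1}B,\qquad \pi_j=e_{jj}C,\qquad\bar\pi_j=I-\pi_j .$$
Each $\pi_j$ is an idempotent of rank one, so $\pi_jF\pi_j=\operatorname{tr}(F\pi_j)\,\pi_j$. Also $B_{jj}\pi_j\in\mathfrak g$.

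*Step 1.* Bracketing $F\in\mathfrak g$ with $B_{jj}\pi_j$ a total of $n\ge1$ times gives
$$B_{jj}^n\,\pi_jF\bar\pi_j+(-B_{jj})^n\,\bar\pi_jF\pi_j .$$
The ranges of $B_{jj}$ and $-B_{jj}$ are disjoint compact sets which omit zero. By polynomial approximation, for every function $f$ continuous on the range of $B_{jj}$,
$$f(B_{jj})\,\pi_jF\bar\pi_j\in\mathfrak g,\qquad f(B_{jj})\,\bar\pi_jF\pi_j\in\mathfrak g .\tag{5.1}$$
In particular $[\pi_j,\mathfrak g]\subset\mathfrak g$. Applying (5.1) to $F=[\pi_i,B_{jj}\pi_j]$ with $f(t)=1/t$ gives $[\pi_i,\pi_j]\in\mathfrak g$.

*Step 2.* Fix $i$ and write $\pi=\pi_i$. Let
$$U=\{F\in\mathfrak g:F=\pi F\bar\pi\},\qquad \mathcal Z=\{z\in C(\mathcal K):zU\subset U\}.$$
Then $\mathcal Z$ is a closed algebra containing the constants. Fix $j$ and put $\lambda(F)=\operatorname{tr}(F\pi_j)$. We claim that $\lambda(F)\in\mathcal Z$ for all $F\in U$.

By Step 1, $a=\pi\pi_j\bar\pi$ lies in $U$ and $b=\bar\pi\pi_j\pi$ lies in $\mathfrak g$. For $F\in U$ we have $F^2=0$ and $Fb=\lambda(F)\pi$, whence $[F,[b,F]]=2\lambda(F)F$. By polarization, $U$ is closed under the product
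$$F*F'=\lambda(F)F'+\lambda(F')F .$$
Let $F,F'\in U$, $s=\lambda(F)$ and $s'=\lambda(F')$. Induction gives $s^nF\in U$. Therefore $U$ contains
$$F_n=(s^nF)*F'=s^{n+1}F'+s^ns'F$$
and
$$3F_{n+1}-F*F_n=2s^{n+2}F',\qquad n\ge0 .$$
On a compact interval, the function $t$ is a uniform limit of polynomials divisible by $t^2$. Hence $sF'\in U$, as claimed.

*Step 3.* Put $p=\operatorname{tr}(\pi\pi_j)$. On functions of the form $F=\pi F\bar\pi$, define the operators
$$NF=F\pi_j\bar\pi,\qquad SF=\pi[F,\pi_j]\bar\pi=NF-pF .$$
By Step 1, $S$ preserves $U$. By Step 2, so do $pN$ and $p(1-p)$, because $pNF=\lambda(F)a$ and $p(1-p)=\lambda(a)$. From $N^2=(1-p)N$ we obtain
$$S^2-S+3pN+p(1-p)=2p .$$
Thus $p\in\mathcal Z$, and $N=S+p$ preserves $U$.

Consider the closed space $W=\mathcal Z\pi+U$. For $z\in\mathcal Z$ and $F\in U$,
$$(z\pi+F)\pi_j=(zp+\lambda(F))\,\pi+za+NF\in W .$$
This holds for every $j$, so $W$ contains all products $\pi_i\pi_{l_1}\cdots\pi_{l_r}$.

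Give a walk $\gamma=(l_0,\dots,l_r)$ on the indices the weight $C_\gamma=C_{l_0l_1}\cdots C_{l_{r-1}l_r}$, equal to $1$ if $r=0$. We have shown that
$$C_\gamma\,e_{ij}C\in W\qquad\text{for every walk }\gamma\text{ from }i\text{ to }j.\tag{5.2}$$

*Step 4.* We show that $(C^{-1})_{ij}$ is a uniform limit of linear combinations of weights of walks from $i$ to $j$. Expand the cofactor by cycles of permutations and use Jacobi's identity for complementary minors. This gives
$$(C^{-1})_{ij}=\sum_\gamma(-1)^r\,C_\gamma\,\det (C^{-1})[\gamma].\tag{5.3}$$
The sum is over walks $\gamma=(l_0,\dots,l_r)$ from $i$ to $j$ without repeated indices, and $[\gamma]$ denotes the principal submatrix on these indices.

Each determinant in (5.3) is a signed sum of products of cyclic terms
$$(C^{-1})_{m_0m_1}\cdots(C^{-1})_{m_qm_0},\qquad m_0\text{ on }\gamma .$$
If $C$ is replaced by $C-tI$, such a term becomes a rational function of $t$. Its coefficients at infinity are linear combinations of weights of closed walks at $m_0$. The term therefore takes equal values at any two points of $\mathcal K$ at which all these weights agree.

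These weights span an algebra containing the constants. By the Stone–Weierstrass theorem the term lies in its closure. Inserting closed walks into $\gamma$ produces walks from $i$ to $j$, so the assertion follows.

By (5.2), $W$ now contains $\sum_j(C^{-1})_{ij}e_{ij}C=e_{ii}$. Hence $e_{ii}\bar\pi=e_{ii}-\pi$ lies in $U$. By (5.1), $B_{ii}(e_{ii}-\pi)\in\mathfrak g$, and so $B_{ii}e_{ii}\in\mathfrak g$. Summing over $i$ gives $\Lambda\in\mathfrak g$. ∎

Lemma 3 controls the process near a root. The next lemma shows that some root can always be approached, although a coordinate cannot move while its own equation is satisfied.

**Lemma 4.** *Let $M:E_k\to E_k$ be Lipschitz, with each $M_i$ strictly decreasing in $x_i$. Suppose that $M(x)-Lx$ is bounded for some nonsingular matrix $L$. Then for each $x$ the closure of $\{\varphi_w(x):w\text{ a word}\}$ contains a zero of $M$.*

Proof. We prove by induction on $k$ that every nonempty closed set $F$, invariant under the flows of all the fields $M_iu_i$ in both directions of time, contains a zero.

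If $F=E_k$, apply Brouwer's theorem to the bounded map $x-L^{-1}M(x)$. Otherwise replace $F$ by its boundary, which is nonempty, closed and invariant, and has no interior.

Choose $y\in F$ for which $J=\{i:M_i(y)\ne0\}$ has as many elements as possible. We may assume that $J$ is not empty. Let $P=y+\operatorname{span}\{u_i:i\in J\}$. Let $O\subset F\cap P$ be the orbit of $y$ under the group generated by the flows with $i\in J$.

Near $y$ none of these fields vanishes, so their flows fill out a neighborhood of $y$ in $P$. The group acts on $P$ by homeomorphisms, so $O$ is open in $P$. As $F$ has no interior, $J$ has fewer than $k$ elements. This settles $k=1$.

By strict monotonicity, the points at which no $M_i$ with $i\in J$ vanishes are dense in $P$. At those which lie in $O$, maximality of $J$ forces $M_j=0$ for every $j\notin J$. Hence these $M_j$ vanish on the closure $\bar O$.

For $i\in J$, the function $M_i$ has at most one zero on the line through $y$ parallel to $u_i$. Thus $O$ contains a half-line of it. Since $M(x)-Lx$ is bounded, it follows that $L_{ji}=0$ for $j\notin J$. So $L$ is block triangular, and its principal submatrix on $J$ is nonsingular.

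The induction hypothesis now applies to $(M_i)_{i\in J}$ on $P$ and to the invariant set $\bar O$. It gives a point of $\bar O$ at which the remaining coordinates of $M$ vanish. ∎

**6. Convergence without displacements.** Suppose that $k$ experimenters count their steps together, and that each applies the one-dimensional recursion to a single equation:
$$X^{(i)}_{n+1}=X^{(i)}_n+a^{(i)}_nY^{(i)}_n,\qquad Y_n\text{ observed at }X_n .\tag{6.1}$$
We impose the following conditions A.

$A_1$: $M$ is Lipschitz, and each $M_i$ is strictly decreasing in $x_i$.

$A_2$: At each zero $\theta$ we have $M(x)=B_\theta(x-\theta)+O(\|x-\theta\|^2)$, and $M(x)-B_\infty x$ is bounded on $E_k$.

$A_3$: The matrices $B_\theta$ and $B_\infty$ are nonsingular and have negative diagonal entries.

By Lemma 4 a zero exists. The zeros are isolated and form a compact set, so they are finite in number. Every one of them may be unstable for $\dot x=M(x)$.

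**Theorem 3.** *Let $h$ be a positive function increasing to infinity, however slowly. There is a probability law on real sequences $\{a_n\}$ with $|a_n|\le h(n)/n$, depending only on $h$, which has the following property. Let $k$ be arbitrary, and draw the $k$ gain sequences of (6.1) independently from this law. For every $M$ satisfying conditions A, every $X_1$, and all error distributions of bounded variance, $X_n$ converges a.s. to a zero $X_\infty$ of $M$, and*
$$n^{1/2}\,\|X_n-X_\infty\|/h(n)\to0\quad\text{in probability}.$$

Proof. Each stage of the gain sequence consists of a random trial followed by a contraction. A trial has some chance of bringing the process close to a zero. Once it is close enough, later trials cannot dislodge it.

*The law of the gains.* A *string* is a finite sequence of real numbers. Its *size* is its length multiplied by the larger of $1$ and its greatest modulus. Any $k$ strings of equal length form the diagonals of a word $w$, and $|w|$ is at most their greatest size. We pad strings by adding zeros at the end. Let $f_1,f_2,\dots$ enumerate the strings of rational numbers.

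For each $\ell$, apply Lemma 3 to the $\ell\times\ell$ matrices with
$$\|B\|\le\ell,\qquad\|B^{-1}\|\le\ell,\qquad B_{ii}\le-1/\ell .$$
An experimenter draws, once and for all, a label $\omega$ uniformly from $(0,1]$. Let $v_\ell$ be the string of diagonal entries in position $\lceil\ell\omega\rceil$ of the word just obtained. Let $S_\ell$ be a nondecreasing bound for its size, valid for all labels. Put
$$r_\ell=\tfrac14e^{-4\ell S_\ell},\qquad R_\ell=1/r_\ell ,$$
and choose $N_\ell$ with $2^{-N_\ell}\le r_\ell$.

To form a *trial* of level $\ell$, choose $j$ and $s$ independently and uniformly from $\{1,\dots,\ell\}$. Write $N_\ell$ copies of $v_j$, then $f_s$, then $N_\ell$ further copies of $v_j$. Here $f_1,\dots,f_\ell$ are first padded to a common length, and so are the completed trials. Let $T_\ell$ be a nondecreasing bound for their sizes, valid for all labels, and put
$$\rho_\ell=r_\ell e^{-\ell T_\ell}.$$

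Choose $N'_\ell$ with $2^{-N'_\ell}\le\rho_{\ell+1}/8$. A *stage string* of level $\ell$ is a trial followed by $N'_\ell$ copies of $v_\ell$, padded to a length $q_\ell$ which is a power of two. Let $H_\ell$ be a nondecreasing bound for the sizes of all these strings.

Stage $m$ consists of the times $2^m\le n<2^{m+1}$. During finitely many initial stages the gains are zero. Thereafter stage $m$ has a level $\ell(m)$. These levels run through $1,2,\dots$ in order, the value $\ell$ being used at least $2^\ell$ times. We let them increase so slowly that, with $\ell=\ell(m)$,
$$\exp(\ell H_\ell^2)/\rho_{\ell+1}^2\le\min\{m,\,h(2^m)\}.\tag{6.2}$$

At stage $m$ draw a fresh stage string $(b_1,\dots,b_{q_\ell})$. Divide the stage into $q_\ell$ equal parts, and set $a_n=q_\ell2^{-m}b_p$ on part $p$. Then $|a_n|\le H_\ell2^{-m}\le h(n)/n$. The construction uses neither $k$ nor $M$.

*The effect of one stage without errors.* Fix $k$ and $M$, and condition on the labels, which are a.s. distinct. From now on $v_\ell$ denotes the word formed from the $k$ experimenters' strings.

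For large $\ell$ the indices $\lceil\ell\omega_i\rceil$ are distinct. Place $B_\theta$ or $B_\infty$ on these indices, and complete it to a block diagonal $\ell\times\ell$ matrix by the block $-I$. This shows that, for large $\ell$,
$$\|v_\ell(B_\theta)\|\le\tfrac14,\qquad\|v_\ell(B_\infty)\|\le\tfrac14 .$$

Choose $K\ge1$ bounding the Lipschitz constant of $M$ and the norms of $B_\theta$ and $B_\infty$, and such that for all $x$ and all zeros $\theta$
$$\|M(x)\|\le K(1+\|x\|),\qquad\|M(x)-B_\infty x\|\le K,$$
$$\|M(x)-B_\theta(x-\theta)\|\le K\|x-\theta\|^2 .$$
Along a word $w$, both $\|x-\theta\|$ and $1+\|x\|$ grow by a factor of at most $e^{K|w|}$. Variation of constants gives
$$\|\varphi_w(x)-\theta-w(B_\theta)(x-\theta)\|\le e^{4K|w|}\|x-\theta\|^2,$$
$$\|\varphi_w(x)-w(B_\infty)x\|\le e^{4K|w|}.$$
Hence there is an integer $j\ge K$ such that, for all $\ell\ge j$,
$$\|\varphi_{v_\ell}(x)-\theta\|\le\tfrac12\|x-\theta\|\qquad\text{if }\|x-\theta\|\le r_\ell,\tag{6.3}$$
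$$\|\varphi_{v_\ell}(x)\|\le\tfrac12\max\{\|x\|,R_\ell\}\qquad\text{for all }x.\tag{6.4}$$

Let $w$ be formed from $k$ independently drawn stage strings of level $\ell$. For large $\ell$ it has three properties.

(a) If $\|x-\theta\|\le\rho_\ell$, then $\|\varphi_w(x)-\theta\|\le\dfrac{\rho_{\ell+1}}{8\rho_\ell}\|x-\theta\|$.

(b) For all $x$, $\|\varphi_w(x)\|\le\frac12\max\{\|x\|,R_\ell\}$.

(c) If $\|x\|\le R_\ell$, then with probability at least $\ell^{-2k}$ the point $\varphi_w(x)$ is within $\rho_{\ell+1}/8$ of a zero.

For (a), the trial multiplies the distance from $\theta$ by at most $e^{\ell T_\ell}=r_\ell/\rho_\ell$, after which (6.3) applies $N'_\ell$ times. For (b), the same growth bound and (6.4) give $\|\varphi_w(x)\|\le\max\{(1+\|x\|)/8,\,R_\ell/2\}$.

For (c), use Lemma 4, continuity and compactness. They provide finitely many rational words such that each point of the ball $\|x\|\le R_j$ is carried by one of them to a distance less than $r_j$ from a zero. For large $\ell$, all their coordinate strings occur among $f_1,\dots,f_\ell$.

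Suppose that every experimenter chooses the index $j$. By (6.4), the first $N_\ell$ copies of $v_j$ carry $x$ into that ball. Suppose also that they choose the strings of a rational word suited to the resulting point. These choices together have probability $\ell^{-2k}$. By (6.3), the next $N_\ell$ copies of $v_j$ reduce the distance from the zero to at most $r_\ell$. The copies of $v_\ell$ then reduce it to at most $\rho_{\ell+1}/8$.

*The errors.* Write $Z_m=X_{2^m}$ and $H=H_{\ell(m)}$, and let $w_m$ be the word of stage $m$. Let $A_n$ be the diagonal matrix of gains. Let $\eta_m$ be the largest norm of a partial sum of the vectors $A_n(Y_n-M(X_n))$ in stage $m$. Doob's inequality gives $E\eta_m^2\le4\sigma^2H^22^{-m}$.

During this stage, (6.1) is a perturbed Euler scheme for the path from $Z_m$ along $w_m$. It has $2^m$ steps, each with truncation error at most $(KH2^{-m})^2e^{KH}(1+\|Z_m\|)$. By Gronwall's inequality, its greatest deviation $\Delta_m$ from the corresponding points of that path satisfies
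$$\Delta_m\le\epsilon_m(1+\|Z_m\|),\qquad \epsilon_m=e^{4KH}(\eta_m+2^{-m}).\tag{6.5}$$

Put $\beta_m=e^{4KH}(2\sigma H+1)$. Then $E\epsilon_m^2\le\beta_m^22^{-m}$. The sequence $\beta_m$ is nondecreasing, and by (6.2)
$$\beta_m^4=o\big(\min\{m,h(2^m)\}\big).\tag{6.6}$$
Chebyshev's inequality and the Borel–Cantelli lemma show that a.s. $\epsilon_m\le m2^{-m/2}$ for all large $m$.

*Convergence.* By (b) and (6.5), a.s. for all large $m$,
$$\|Z_{m+1}\|\le\tfrac34\max\{\|Z_m\|,R_{\ell(m)}\}.$$
As $R_{\ell(m)}$ is nondecreasing, $\|Z_m\|\le R_{\ell(m)}$ from some stage on. By (6.2) we have $R_{\ell(m)}/\rho_{\ell(m)+1}\le m$. Hence also $\Delta_m\le\rho_{\ell(m)+1}/2$ from some stage on.

The choices made at stage $m$ are independent of the past, and
$$\sum_m\ell(m)^{-2k}\ge\sum_\ell2^\ell\ell^{-2k}=\infty .$$
By (c) and Lévy's conditional form of the Borel–Cantelli lemma, a.s. $\varphi_{w_m}(Z_m)$ is within $\rho_{\ell(m)+1}/8$ of a zero for infinitely many $m$.

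At a sufficiently late such stage, $\|Z_{m+1}-\theta\|\le\rho_{\ell(m+1)}$ for some zero $\theta$. By (a) and the bound on $\Delta_m$, this inequality persists with the same $\theta$ at all later stages. Thus there are a finite random $m_0$ and a constant $K'$ such that, for $m\ge m_0$ and $n$ in stage $m$,
$$\|Z_{m+1}-\theta\|\le\tfrac18\|Z_m-\theta\|+K'\epsilon_m,$$
$$\|X_n-\theta\|\le\beta_m\|Z_m-\theta\|+K'\epsilon_m .$$
Iteration gives
$$\|Z_m-\theta\|\le8^{m_0-m}+K'\sum_{p<m}8^{p+1-m}\epsilon_p ,$$
where $\epsilon_p=0$ for the initial stages.

The sum is a.s. $O(m2^{-m/2})$, and so $X_n\to\theta$ a.s. Its expectation is $O(\beta_m2^{-m/2})$, and so $\|X_n-\theta\|=O_P(\beta_m^2n^{-1/2})$. By (6.6) this is the stated rate. Integration over the labels completes the proof. ∎

**7. Examples.** We give three systems to which Theorem 3 applies.

Example I. Let $M(x)=B(x-\theta)$, where $B$ is nonsingular and has negative diagonal entries. Conditions A hold. The linear examples of [1] require $B$ to be negative definite. Here we may take
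$$B=\begin{pmatrix}-1&2\\2&-1\end{pmatrix},$$
for which the only root is a saddle point of $\dot x=M(x)$.

Example II. Let $g:E_k\to E_k$ be bounded, Lipschitz and twice continuously differentiable, with $\partial g_i/\partial x_i<1$ for each $i$. No sign or smallness condition is placed on the other derivatives. By Sard's theorem, $M(x)=g(x)-x-\alpha$ satisfies conditions A for almost every $\alpha\in E_k$.

Example III. Consider a finite game, with one coordinate for each action of each player. Let $\Pi$ be the Euclidean projection onto the set of mixed strategy profiles. Let $v(x)$ list the expected payoffs of the pure actions against the profile $x$. Following Robinson's normal map [19], put
$$M(z)=v(\Pi z)+\Pi z-z .$$
The zeros of $M$ correspond, through $x=\Pi z$, to the Nash equilibria. Each player obtains an unbiased observation of the relevant coordinates from the payoffs of that player's actions against actions sampled by the others.

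The map $M$ is Lipschitz, with $B_\infty=-I$. The slope of $M_i$ in $z_i$ is $-1$ when action $i$ is unused, and $-1/s$ when it belongs to a support of size $s$. Hence $A_1$ holds.

Suppose that every equilibrium is regular. This means that unused actions are strictly inferior, and that $Pv'P$ is nonsingular on the tangent space of the supporting face, where $P$ is the orthogonal projection onto that space. Almost all games have this property [20].

Near a zero $\Pi$ is then affine, and $B_\theta=v'P+P-I$, with the negative diagonal entries just found. If $B_\theta\zeta=0$, applying $P$ gives $Pv'P\zeta=0$. Hence $P\zeta=0$, and then $\zeta=0$. Thus conditions A hold, and the mixed strategies $\Pi X_n$ converge a.s. to a Nash equilibrium at the rate given in Theorem 3.
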